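# Selective Belief Shaping with Zero, One, and Two Bits of Private Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-based opponent shaping seeks policies that reveal a hidden role to allies and conceal it from adversaries. We determine how much private memory this takes. In our model the agent's observations are i.i.d. on a finite alphabet and its actions are public. Each of several Bayesian observers knows the policy and sees the agent's observations through a noisy channel.

We show that whenever a set of observers can be told the role, with vanishing error and vanishing leakage to each of the others, one bit of memory suffices. We then characterize the limiting belief distributions that allies can be given while the adversaries learn nothing. Suppose that no other observer is less noisy than an ally, that the allies' channels are strictly positive, and that some adversary's channel is injective. With no memory, only the prior is attainable. With one bit, the attainable distributions are exactly the mixtures of Le Cam's infinitely divisible experiments. With two bits, every distribution that averages to the prior is attainable. When no observer is less noisy than another, two bits reach the long-horizon optimum of every continuous belief objective that is additive over observers.

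## 1 Introduction

A card player who signals to a partner does so in full view of the table. The signal works because partner and opponents notice different things, and so draw different conclusions from the same move. Hidden-role games pose the same problem to artificial agents.

Sane, Sivachandran and Paleja [1] approach it with Differentiable Belief-based Opponent Shaping (D-BOS). Their method differentiates through $k$ softmax-Bayes updates of each observer's posterior over roles. A central aim is to inform allies while leaving adversaries in doubt, using only a low-dimensional belief state. Their analysis bounds the error of the shaping gradient. It leaves open which beliefs any policy could produce.

That question exposes a tension. The role-only update is designed for an agent that keeps no private memory beyond its role. The standard tool for selective disclosure, a wiretap code, stores a long random string, and an observer tracking it needs a very large belief state. Belief-space shaping is therefore viable in general only if very little memory is enough.

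This paper settles the matter for i.i.d. observations and public actions:

- **One bit selects the audience.** If any policy can disclose the role to a set of observers and hide it from each of the rest, a policy with one bit of memory can. This holds for every number of observers and every positive error tolerance (Theorem 1).
- **An exact hierarchy.** For undominated allies with positive channels, facing an adversary with an injective channel, zero, one and two bits give respectively no information, exactly the mixtures of infinitely divisible experiments, and all experiments (Theorem 2). The one-bit converse is the main technical result.
- **A small belief state is enough.** If no observer dominates another, two-bit policies reach the unrestricted optimum of every continuous additive belief critic. Each observer's exact filter then has four coordinates per role (Corollary 1).

## 2 Related Work

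The results draw on opponent shaping, information design, and information-theoretic secrecy.

**Opponent Shaping and Belief Manipulation.** LOLA [2] differentiates through an opponent's learning step. Bayesian Belief Manipulation [3] rewards actions that mislead an observer, and D-BOS [1] replaces that reward by a learned critic of future beliefs. These works design training signals. We characterize what the policies being trained can achieve.

**Information Design.** A single Bayesian observer can be given any belief distribution that averages to the prior [4, 5]. Encryption lets shared messages imitate private ones. The keys come from earlier private messages in [6], and from atomless private types known to the designer in [7]. Babichenko et al. [8], who credit a parallel result to Galperti and Perego, use secret sharing across noiseless channels. They show that private persuasion is available when no receiver sees all of another's channels. Corollary 1 is a noisy counterpart of their result. None of these works limits the sender's memory.

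**Secrecy from Noise.** For one ally and one adversary, the less noisy order [9] decides whether one-way secret communication is possible [10, 11]. Rates for several adversaries are studied in [12]. The equivalence of (i) and (ii) in Theorem 1 follows from the two-observer theory and secret sharing. The new part is that one bit always suffices.

Merhav [13] bounds the rates of finite-state wiretap systems, with matching schemes whose memory grows with the block length. XOR-and-repeat amplification [14, 15] needs little memory, and we use it in Corollary 3. Those papers do not identify the least memory or the beliefs it can produce. Our construction borrows the idea of hiding a burst among many time slots from covert communication [16]. Cover [17] showed that a few time-varying states suffice on the receiving side of a hypothesis test. Infinitely divisible experiments come from asymptotic statistics [18, 19].

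## 3 Preliminaries

All alphabets are finite. An agent has a fixed role $z\in\mathcal Z$, where $|\mathcal Z|\ge2$, drawn from a prior $p$ with full support. There are $m\ge2$ observers.

At step $t$ the agent sees $o_t\sim\mu$, where $\mu$ has full support on $\mathcal O$. Observer $j$ sees $y_t^j\sim W_j(\cdot\mid o_t)$. The tuples $(o_t,y^1_t,\dots,y^m_t)$ are i.i.d. and independent of $z$. The agent then takes a public action $a_t$ from a set containing $\{0,1\}$.

### 3.1 Policies and Belief Updates

A policy has a finite horizon $k$, a private state $s_t$ with initial law $\pi_0(s_0\mid z)$, and kernels
$$\pi_t(a_t,s_t\mid z,s_{t-1},o_t,a_{<t}).$$
It *uses $r$ bits* if $s_t$ takes at most $2^r$ values. It is *memoryless* if $r=0$. The role, the time, the public actions and fresh randomness are always available.

Observers know the policy and their own channels. The *view* of observer $j$ is $(a_{1:k},y^j_{1:k})$. Its *belief* $b^j$ is the posterior of $z$ given that view. This is the role marginal of the filter
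$$\tilde b_t(z,s')\propto\sum_{s,o}\tilde b_{t-1}(z,s)\,\mu(o)\,W_j(y_t^j\mid o)\,\pi_t(a_t,s'\mid z,s,o,a_{<t}).\tag{1}$$
For a memoryless policy, (1) is the softmax-Bayes update of [1], with the likelihood averaged over the observer's uncertainty about $o_t$.

### 3.2 Comparing Observers

We treat $W_j$ as a linear map on $\mathbb R^{\mathcal O}$. It is *positive* if all its entries are positive. Write $D$ for Kullback–Leibler divergence.

**Definition 1 (Less noisy order [9]).** Observer $l$ *dominates* observer $j$ if $D(W_lQ\|W_lQ')\ge D(W_jQ\|W_jQ')$ for all full-support laws $Q,Q'$ on $\mathcal O$.

Throughout, $U$ is a nonempty proper subset of the observers. Its members are *allies*, and the others are *adversaries*.

**Definition 2 (Disclosure).** A policy *$\delta$-discloses to $U$* if two conditions hold. Each ally can guess $z$ with error probability at most $\delta$ under every role. For each adversary, the laws of its view under any two roles are within $\delta$ in total variation.

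### 3.3 Experiments

An *experiment* $\mathcal E=(P_z)_{z\in\mathcal Z}$ is identified with the law of the posterior that it induces from $p$. Experiments are thus the laws on $\Delta(\mathcal Z)$ with mean $p$. They form a compact convex set in the weak topology, in which finite experiments are dense. The *trivial* experiment is the point mass at $p$.

The *Hellinger transform* of $\mathcal E$ is
$$H_{\mathcal E}(\alpha)=\int\prod_z(dP_z)^{\alpha_z}=\mathbb E\prod_z(b_z/p_z)^{\alpha_z},\qquad\alpha\in\Delta(\mathcal Z),$$
with $0^0=1$. We use the following standard facts [18]. The transform determines the experiment and multiplies over independent observations. Convergence of experiments is equivalent to pointwise convergence of transforms. The value at $\alpha_z=\alpha_{z'}=\frac12$ is the *affinity* $h^{zz'}$.

An experiment is *infinitely divisible* if, for every $N$, it equals $N$ independent copies of some experiment. These experiments form a set $\mathcal I$, which is closed by compactness. A *mixture* of them is an average of belief laws with respect to a probability measure on $\mathcal I$. The mixtures form the closed convex hull of $\mathcal I$.

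A policy gives each observer an experiment. A profile $(\mathcal E_1,\dots,\mathcal E_m)$ is *attainable with $r$ bits* if it is a limit of profiles of $r$-bit policies, with no bound on their horizons.

## 4 Method

The agent speaks in many rounds, and almost all its messages are random. A private bit marks the rare rounds in which the message is genuine. We arrange that a chosen observer can recognize these rounds, while observers who do not dominate it cannot.

### 4.1 A One-Step Advantage

An *action rule* is a strictly positive kernel from $\mathcal O$ to $\{0,1\}$. For two rules $\pi^+,\pi^-$, let $P_j^\pm$ be the resulting laws of $(a_t,y_t^j)$, and put $D_j=D(P_j^+\|P_j^-)$.

**Lemma 1 (One-step test).** If $l$ dominates $j$, then $D_l\ge D_j$ for every pair of rules. Otherwise some pair has $D_l<D_j$.

Appendix A.1 has the proof.

### 4.2 The Fuse

Fix $j$, and let $l_1,\dots,l_r$ be the observers that do not dominate it. Assume $r\ge1$. By Lemma 1 there are rules $\pi_i^\pm$, thresholds $c_i$ and a margin $g>0$ with
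$$D^{(i)}_{l_i}<c_i-2g,\qquad D^{(i)}_l>c_i+2g\quad\text{for every }l\text{ that dominates }j.\tag{2}$$
Let $\beta$ bound all the values $|\log(\pi_i^+/\pi_i^-)|$. Fix an integer $\kappa\ge1+2\beta/g$.

The *fuse* has $r$ stages, and stage $i$ lasts $N_i=\kappa^{r-i}N$ steps. One private bit starts *live*. At the start of stage $i$, a live bit stays live with probability $w_i=e^{-c_iN_i}$. A dead bit stays dead. During stage $i$ the agent follows $\pi_i^+$ if the bit is live and $\pi_i^-$ otherwise. The role is not used.

Let $F$ be the event that the bit survives every stage, and put $w=\mathbb P(F)$. Let $\varphi_l$ be observer $l$'s posterior probability of $F$ at the end.

**Lemma 2 (Selective recognition).** For $0<\eta\le\frac12$, some $N=O(\log(1/\eta))$ gives $\eta^{O(1)}\le w\le\eta$ and
$$\mathbb E[1-\varphi_l\mid F]\le\eta\ \text{ if }l\text{ dominates }j,\qquad \mathbb E[\varphi_l\mid F]\le\eta\ \text{ otherwise.}$$
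The same bounds hold for perturbed channels as long as (2) holds.

Appendix A.2 has the proof. The shrinking stages let one bit handle all the adversaries. Observer $l_i$ concludes that the bit died no later than the start of stage $i$. Earlier evidence cannot refute this, and the later stages are too short to do so.

### 4.3 Delivering an Experiment

Let $\sigma=(\sigma_z)$ be a finite experiment with outcomes in $\Omega=\{0,1\}^d$, and let $\lambda>0$. The agent plays $\lceil\lambda/w\rceil$ rounds. Each consists of a fresh fuse followed by $d$ actions that spell a message.

A *genuine* message is drawn from $\sigma_z$, and every other message is uniform. Messages are sampled symbol by symbol given their public prefix, so they need no storage. There are two modes:

- **Repeated mode (one bit).** Every round whose fuse survives has a genuine message.
- **Single mode (two bits).** Only the first such round does. The second bit records that this round has passed, and the fuses continue as before.

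**Lemma 3 (Delivery).** In either mode:

1. An observer that dominates $j$ can identify the genuine rounds with error probability at most $2(\lambda+1)\eta$ under every role.
2. The view of any other observer has $\chi^2$-divergence at most $e^{(\lambda+1)|\Omega|\eta}-1$ from a role-independent law.

As $\eta\to0$, the experiment of an observer that dominates $j$ converges. Its limiting transform is $\exp(\lambda(H_\sigma-1))$ in repeated mode and $e^{-\lambda}+(1-e^{-\lambda})H_\sigma$ in single mode.

Appendix A.3 has the proof.

## 5 Theoretical Analysis: The Memory Hierarchy

### 5.1 Who Can Be Told

**Theorem 1 (One bit selects the audience).** The following are equivalent.

- (i) For every $\delta>0$, some policy $\delta$-discloses to $U$.
- (ii) No adversary dominates an ally.
- (iii) For every $\delta>0$, some one-bit policy $\delta$-discloses to $U$.

When they hold, there are $C,\varepsilon_0>0$, independent of $\delta\le\frac12$, with the following property. The policy in (iii) can be chosen to have horizon at most $\delta^{-C}$ and to $\delta$-disclose for all channels within $\varepsilon_0$, entrywise, of $W_1,\dots,W_m$.

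Appendix A.4 has the proof. Without the bit, the adversaries must share an exact blind spot.

**Proposition 1 (No memory).** Suppose the allies' channels are positive. Memoryless policies can $\delta$-disclose to $U$ for every $\delta>0$ if and only if
$$\textstyle\bigcap_{l\notin U}\ker W_l\not\subseteq\ker W_j\qquad\text{for every }j\in U.$$
If the inclusion holds for an ally $j$, there is a constant $C$ such that the affinities of the views satisfy
$$1-h_j^{zz'}\le C\sum_{l\notin U}\big(1-h_l^{zz'}\big)\tag{3}$$
for every memoryless policy, every horizon and all roles $z,z'$.

Appendix A.5 has the proof.

### 5.2 What They Can Be Told

Optimal shaping often calls for partial information. Here one bit has a precise limit.

A *two-state source* specifies, for each role, a process $(s_0,o_1,s_1,\dots,o_k,s_k)$ with $s_t\in\{0,1\}$, in which $(o_t,s_t)$ depends on the past only through $s_{t-1}$. The kernels may vary arbitrarily with the role and the time.

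**Proposition 2 (Limits of two-state sources).** Let $W,W'$ be channels with $W$ positive and $\ker W'\subseteq\ker W$. Take any sequence of two-state sources, of any lengths, and observe each $o_t$ through these channels. If the experiments seen through $W'$ converge to the trivial experiment, then every limit point of the experiments seen through $W$ is infinitely divisible.

Appendix A.6 has the proof. The idea is that a stretch of time in which the bit switches boundedly often cannot inform the ally without informing the adversary. A stretch with many switches separates the past from the future. The ally's information therefore splits into small independent pieces.

**Theorem 2 (Zero, one and two bits).** Suppose that no ally is dominated by another observer, that the allies' channels are positive, and that some adversary's channel is injective. Consider a profile in which every adversary has the trivial experiment.

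- It is attainable with no memory if and only if every ally's experiment is trivial.
- It is attainable with one bit if and only if every ally's experiment is a mixture of infinitely divisible experiments.
- It is always attainable with two bits.

Appendix A.7 has the proof. The three corollaries below are proved in Appendix A.8. Write $\operatorname{cav}$ for the least concave majorant.

**Corollary 1 (Optimal shaping).** Suppose no observer dominates another. Then every profile is attainable with two bits. For continuous critics $V_j(z,b)$,
$$\sup_{\text{two-bit policies}}\mathbb E\sum_jV_j(z,b^j)=\sup_{\text{all policies}}\mathbb E\sum_jV_j(z,b^j)=\sum_j\operatorname{cav}\bar V_j(p),$$
where $\bar V_j(b)=\sum_zb_zV_j(z,b)$. Moreover, any joint law of $(z,b^1,\dots,b^m)$ generated by private signals with $M$ possible signal profiles is a limit of laws generated by policies with $2M$ states.

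**Corollary 2 (Floors and seeds).** Let $W_j$ be positive and $W_l$ injective. Take a sequence of policies along which observer $l$'s experiment becomes trivial and observer $j$'s converges to $\mathcal E$. Then $\mathcal E$ is trivial in each of the following cases:

1. The policies use one bit, and $\mathcal E$ is supported on $\{b:\min_zb_z\ge b_{\min}\}$ for some $b_{\min}>0$.
2. The policies use a bounded number of bits and never change their initial state.

**Corollary 3 (Short horizons).** If no adversary dominates an ally, a three-bit policy $\delta$-discloses to $U$ within $m^2\operatorname{polylog}(m|\mathcal Z|/\delta)$ steps. The constants depend only on the worst ally–adversary pair.

### 5.3 Implications

**Lookahead versus memory.** Under the assumptions of Theorem 2, no window size, critic or optimizer lets a memoryless policy escape (3). A private random seed of fixed size does not permit vanishing leakage either. One rewritable bit does.

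**Size of the belief state.** With two bits, the filter (1) has $4|\mathcal Z|$ coordinates and remains differentiable. Corollary 1 shows that this small extension of the D-BOS state loses nothing for additive critics when no observer dominates another.

**Accuracy of the observer model.** The gradient bound in [1] deteriorates as the window grows. The disclosure guarantee of Theorem 1 tolerates one fixed error in the channels at every accuracy $\delta$, because the policy relies only on the strict inequalities (2).

**Belief concentration.** The analysis in [1] keeps beliefs above a floor. In the setting of Corollary 2, a one-bit agent that hides from its adversary cannot give its ally any limiting information that respects such a floor. A bounded hint takes more memory than full disclosure.

## 6 Examples

**One ally and one adversary.** Let the role and $o_t$ be uniform bits. The ally sees $o_t$ flipped with probability $0.1$, and the adversary sees it flipped with probability $0.2$. The assumptions of Theorem 2 hold, and the proof of (3) gives $C=36$.

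Let $\pi^+$ copy $o_t$ with probability $0.9$, and let $\pi^-$ be uniform. The two divergences are about $0.222$ and $0.120$. A one-stage fuse with $c_1=0.17$ therefore yields disclosure with one bit. Leaving the ally with belief $\frac13$ or $\frac23$, and the adversary with belief $\frac12$, is attainable with two bits and not with one.

**Many observers.** Let $o_t$ be uniform on $\{0,1\}^m$. Observer $j$ sees coordinate $j$ flipped with probability $0.1$, and each other coordinate independently flipped with probability $0.2$. All channels are positive and injective, and none dominates another. Theorem 2 applies to every $U$, and Corollary 1 applies as well. Both remain true under small perturbations of the channels.

## 7 Discussion and Limitations

The results describe what policies can achieve. They do not show that gradient ascent finds these policies.

**Scope of the model.** Observations are i.i.d., actions carry no direct cost, and observers do not communicate. A coalition can be modelled as an additional observer. The benchmarks of [1] have state dynamics and unobserved features that may supply memory or blind spots, so the impossibility results do not apply to them directly.

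**Horizon.** The exponent obtained in Theorem 1 can grow exponentially with the number of adversaries. Corollary 3 avoids this with two more bits.

**Open questions.** The two-bit results control each observer's marginal belief law. For joint laws our memory bound depends on the target, and we do not know whether it must. We also do not know whether three states can replace four in Theorem 2.

## 8 Conclusion

With i.i.d. observations and public actions, one private bit lets an agent disclose its role to any audience that unlimited memory could reach. Under the assumptions of Theorem 2, the beliefs that this bit can create in secret are exactly the mixtures of infinitely divisible experiments, and a second bit gives all the rest. Selective shaping in this setting requires hidden state beyond the role, but so little that exact belief tracking stays small.

## A Technical Appendix

### A.1 Proof of Lemma 1: One-step test

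Let $P^\pm$ be the law of the action under $\pi^\pm$, and let $Q_a^\pm$ be the law of $o$ given action $a$. By the chain rule,
$$D_j=D(P^+\|P^-)+\sum_aP^+(a)\,D(W_jQ_a^+\|W_jQ_a^-).$$
This proves the first claim.

If $l$ does not dominate $j$, choose $Q^\pm$ that violate Definition 1. Put $\pi^\pm(1\mid o)=\epsilon Q^\pm(o)/\mu(o)$. Then $P^+=P^-$ and $D(Q_0^+\|Q_0^-)=O(\epsilon^2)$. Hence $D_j=\epsilon D(W_jQ^+\|W_jQ^-)+O(\epsilon^2)$, and likewise for $l$. A small $\epsilon$ gives $D_l<D_j$. ∎

### A.2 Proof of Lemma 2: Selective recognition

Fix an observer $l$. For $t$ in stage $i$, let $x_t=\log(P_l^+/P_l^-)(a_t,y_t^l)$, computed with that stage's rules. Then $|x_t|\le\beta$ for every channel. Put
$$\Gamma_i=\sum_{t\in\text{stage }i}x_t-c_iN_i.$$
The bit dies at the start of stage $i$ with probability $w_1\cdots w_{i-1}(1-w_i)$. Bayes' rule therefore gives
$$\frac{1-\varphi_l}{\varphi_l}=\sum_{i=1}^r(1-w_i)\exp\Big(-\sum_{i'\ge i}\Gamma_{i'}\Big).\tag{4}$$

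Given $F$, the $x_t$ in stage $i$ are i.i.d. with mean $D_l^{(i)}$. By Hoeffding's inequality, every $\Gamma_i$ is within $gN_i$ of its mean, except with conditional probability at most $2re^{-g^2N/(2\beta^2)}$. Work outside this exceptional event.

If $l$ dominates $j$, then (2) gives $\Gamma_i\ge gN$ for all $i$. By (4), $1-\varphi_l\le re^{-gN}$.

If $l=l_i$, then $\Gamma_i\le-gN_i$, while
$$\sum_{i'>i}\Gamma_{i'}\le\beta\sum_{i'>i}N_{i'}\le\frac{\beta N_i}{\kappa-1}\le\frac{gN_i}2.$$
Since $c_i>2g$, we have $w_i\le\frac12$ for large $N$. The $i$th term of (4) then gives $\varphi_l\le2e^{-gN/2}$.

Take $N=\lceil C\log(1/\eta)\rceil$ with $C$ large. The bounds on $w$ hold because $\log(1/w)$ is a fixed positive multiple of $N$. The channels entered only through (2). ∎

### A.3 Proof of Lemma 3: Delivery

Fix an observer and write $\varphi$ for its posterior probability of survival in one round.

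*Observers that dominate $j$.* Declare survival when $\varphi>\frac12$. The error probability in one round is
$$\mathbb E\min(\varphi,1-\varphi)\le2\,\mathbb E[\varphi(1-\varphi)]=2w\,\mathbb E[1-\varphi\mid F]\le2w\eta.$$
There are at most $(\lambda+1)/w$ rounds, and the fuses do not depend on $z$. This proves claim 1.

Let $\zeta$ be the ordered list of genuine messages. Given $\zeta$, the view is independent of $z$. So the observer's belief is the conditional expectation of $\mathbb P(z=\cdot\mid\zeta)$ given the view. The view determines $\zeta$ with probability tending to one, so the two posteriors merge in $L^1$.

The number of surviving rounds tends to a Poisson variable with mean $\lambda$. In repeated mode, $\zeta$ consists of that many independent samples of $\sigma$. In single mode it has one sample unless that number is zero. This gives the two transforms.

*Other observers.* Here $\mathbb E\varphi^2=w\,\mathbb E[\varphi\mid F]\le w\eta$. Use as reference the law in which all messages $M_u$ are uniform. Under it, the variables $g_u=|\Omega|\sigma_z(M_u)-1$ are independent of each other and of the fuses. They have mean zero and variance at most $|\Omega|$.

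In repeated mode the likelihood ratio of the view is $\prod_u(1+\varphi_ug_u)$. Its second moment is at most $(1+|\Omega|w\eta)^{(\lambda+1)/w}$.

In single mode the likelihood ratio is
$$1+\sum_ug_u\,\varphi_u\prod_{u'<u}(1-\varphi_{u'}).$$
Since $\mathbb E(1-\varphi)^2\le1-w$, its variance is at most $|\Omega|w\eta\sum_{u\ge1}(1-w)^{u-1}=|\Omega|\eta$. Both bounds imply claim 2. ∎

### A.4 Proof of Theorem 1: One bit selects the audience

Clearly (iii) implies (i).

*(i) implies (ii).* This is the classical tensorization argument [9, 10]. Suppose $l$ dominates $j$. For any joint law of $(z,o)$,
$$I(z;y^j)=\sum_z\mathbb P(z)\,D(W_jP_{o\mid z}\|W_jP_o).$$
Definition 1 and continuity of mutual information give $I(z;y^l)\ge I(z;y^j)$.

Apply this at time $t$, conditionally on $(a_{1:k},y^l_{<t},y^j_{>t})$. This conditioning does not change the channels from $o_t$ to $y^j_t$ and $y^l_t$. So replacing $y_t^j$ by $y_t^l$, one step at a time, never lowers the information about $z$. Hence
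$$I(z;a_{1:k},y^l_{1:k})\ge I(z;a_{1:k},y^j_{1:k}).$$
If $j$ is an ally and $l$ an adversary, this contradicts $\delta$-disclosure for small $\delta$.

*(ii) implies (iii).* For each ally $j$ in turn, run repeated mode with the experiment that announces $z$. Take $\lambda=\log(2/\delta)$ and $\eta=c\delta^3$, with $c$ a small constant.

By Lemma 3, ally $j$ errs with probability at most $e^{-\lambda}+2(\lambda+1)\eta\le\delta$. In each phase, each adversary's view is within $\delta/(2m)$ in total variation of a role-independent law. The phases are independent given $z$, so the policy $\delta$-discloses to $U$.

Lemma 2 bounds the horizon by $\delta^{-O(1)}$. The divergences in (2) are continuous in the channels because the log-likelihood ratios are bounded by $\beta$. So (2) persists in a neighbourhood that does not depend on $\delta$. ∎

### A.5 Proof of Proposition 1: No memory

Suppose $d$ lies in every adversary's kernel and $W_jd\ne0$. Play action 1 with probability $\frac12+\epsilon_zd(o)/\mu(o)$, for distinct small numbers $\epsilon_z$. An adversary's one-step law does not depend on $z$, while the laws of observer $j$ are distinct. Repeating this for each ally gives $\delta$-disclosure.

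Now suppose the inclusion holds for $j$. Then $\|W_jd\|_2^2\le C_0\sum_{l\notin U}\|W_ld\|_2^2$ for some $C_0$ and all $d$. For probability vectors $q,q'$, the affinity satisfies $1-h(q,q')\ge\frac18\|q-q'\|_2^2$. If their entries are at least $\theta$, it also satisfies $1-h(q,q')\le\frac1{8\theta}\|q-q'\|_2^2$. Let $\theta$ be the least entry of $W_j$, and put $C_1=\max(1,C_0/\theta)$.

Fix an action sequence $a$ that is possible under both $z$ and $z'$. Given $a$ and the role, the $o_t$ are independent. Let $h_{l,t}$ be the conditional affinity of $y_t^l$, and put $x_l=\sum_t(1-h_{l,t})$. Then $x_j\le C_1\sum_{l\notin U}x_l$. For every observer,
$$\tfrac12\min(1,x_l)\le1-\prod_th_{l,t}\le\min(1,x_l).$$
It follows that $1-\prod_th_{j,t}\le2C_1\sum_{l\notin U}(1-\prod_th_{l,t})$.

The affinity of a whole view is $\sum_a\sqrt{P_z(a)P_{z'}(a)}\prod_th_{l,t}$, and these weights sum to at most one. Summing gives (3) with $C=2C_1$. This rules out $\delta$-disclosure for small $\delta$. ∎

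### A.6 Proof of Proposition 2: Limits of two-state sources

All times, intervals and sources may depend on the position in the sequence, and limits are taken along it. Let $Y_t$ and $E_t$ be the outputs through $W$ and $W'$. Let $\theta>0$ be the least entry of $W$.

Write $I_z$ for mutual information under role $z$, and put
$$\operatorname{dep}(\xi;X)=\|P_{\xi X}-P_\xi\otimes P_X\|_1.$$
If $\xi$ takes boundedly many values, then $\operatorname{dep}(\xi;X)\to0$ if and only if $I(\xi;X)\to0$. The hypothesis says that $I(z;E)\to0$. Equivalently, the laws of $E$ under any two roles merge in total variation.

The kernel condition gives $W=LW'$ for a real matrix $L$. Adding $q(\mathbf 1^\top-\mathbf 1^\top L)$ to $L$, for any probability vector $q$, preserves this identity. So we may assume that every column of $L$ sums to one.

Let $K_t^z$ be the transition matrix from $s_{t-1}$ to $s_t$ under role $z$. Relabel the states, successively in $t$, so that $\det K_t^z\ge0$. Define the *clock*
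$$\rho_t^z=K_t^z(0,1)+K_t^z(1,0)=1-\det K_t^z\in[0,1].$$
Given the past, the state switches at time $t$ with probability at most $\rho_t^z$. For an interval $J$, put $\rho^z(J)=\sum_{t\in J}\rho_t^z$ and $\rho(J)=\sum_z\rho^z(J)$.

#### A.6.1 A long clock erases the state

**Lemma 4.** Let $G=(u,v]$. Both $I_z(s_u;s_v)$ and $I_z(s_u;s_v\mid Y_G)$ tend to zero as $\rho^z(G)\to\infty$, uniformly over sources.

*Proof.* The covariance of two binary variables is the determinant of their joint law. Their mutual information tends to zero uniformly with it. Here $|\operatorname{Cov}(s_u,s_v)|\le\prod_{t\in G}(1-\rho_t^z)$, which proves the first claim.

Let $M_t(y)$ have entries $P_z(Y_t=y,s_t=s'\mid s_{t-1}=s)$ and row sums $r_0(y),r_1(y)$. Entrywise, $M_t(y)\ge\theta K$, where $K=K_t^z$. Also
$$K_{00}K_{10}+K_{01}K_{11}=\rho_t^z-2K_{01}K_{10}\ge\rho_t^z/2.$$
For $M=M_t(y)$ we obtain
$$|\det M|\le M_{00}M_{11}+M_{01}M_{10}=r_0r_1-M_{00}M_{10}-M_{01}M_{11}\le r_0r_1\big(1-\theta^2\rho_t^z/2\big).$$
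By Cauchy–Schwarz, $\sum_y|\det M_t(y)|^{1/2}\le e^{-\theta^2\rho_t^z/4}$.

The matrix $P_z(s_u,s_v,y_G)$ is $\operatorname{diag}(P_{s_u})\prod_{t\in G}M_t(y_t)$. Its determinant is $P_z(y_G)^2\operatorname{Cov}(s_u,s_v\mid y_G)$. Determinants multiply, so
$$\mathbb E\,|\operatorname{Cov}(s_u,s_v\mid Y_G)|^{1/2}\le e^{-\theta^2\rho^z(G)/4}.$$
This proves the second claim. ∎

#### A.6.2 A bounded clock transfers ignorance

Call $\omega=(z,s_{0:k})$ the *path*. Given $\omega$, the $o_t$ are independent, with laws $Q_t(\omega)=Q_t(z,s_{t-1},s_t)$. These are defined arbitrarily on null transitions. Put $q_t(\omega)=WQ_t(\omega)$.

Lemmas 5, 6 and 7(a) make no use of the prior on roles. In particular, they apply under a single role $z$, with $\rho^z$ in place of $\rho$. Unmarked vector norms are Euclidean.

**Lemma 5 (Locating the path).** Let $\rho(J)\le C$. Suppose that, given $\omega$, the vectors $(X_t)_{t\in J}$ are independent, have means $q_t(\omega)$, and satisfy $\|X_t-q_t(\omega)\|\le\Lambda$. For every $\epsilon>0$ there are a constant $R=R(C,\Lambda,\epsilon,|\mathcal Z|)$ and an estimator $\hat q(X)$ such that
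$$\mathbb P\Big(\sum_{t\in J}\|\hat q_t-q_t(\omega)\|^2>R\Big)\le\epsilon.$$
Each $\hat q_t$ is a probability vector with entries at least $\theta$.

*Proof.* Put $\eta=\epsilon/(2C)$. Split $J$ greedily into $B\le2C/\eta+1$ blocks, each of which is a single step or has clock at most $\eta$. A block $I$ of the second kind contains two switches with probability at most $\rho(I)^2$. So, with probability at least $1-\epsilon/2$, every block has at most one switch. Condition on such a path.

Let $f_t^{z,s}=WQ_t(z,s,s)$. Let $\Theta$ be the set of sequences that, on each block, follow one of these $2|\mathcal Z|$ sequences on an initial segment and one of them on the remainder. Some $\bar q\in\Theta$ differs from $q=q(\omega)$ only at the switches, so $\|\bar q-q\|^2\le2B$.

Let $\hat q$ minimize $\|X-\hat q\|$ over $\Theta$, and put $d=\hat q-\bar q$. Then
$$\|d\|^2\le2\langle X-\bar q,d\rangle\le2\langle X-q,d\rangle+4B+\tfrac12\|d\|^2,$$
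and hence
$$\tfrac14\|d\|^2\le4B+\sum_t\big(2\langle X_t-q_t,d_t\rangle-\tfrac14\|d_t\|^2\big).$$

The sum splits into $2B$ sums. Each runs from one end of a block, with $d_t=f_t^{z',s'}-\bar q_t$ for one pair $(z',s')$. There are $4B|\mathcal Z|$ possible processes of such partial sums.

By Hoeffding's lemma, multiplying such a process by $\gamma=1/(8\Lambda^2)$ and exponentiating gives a supermartingale. By Ville's inequality, all the processes stay below $x$, except with probability at most $4B|\mathcal Z|e^{-\gamma x}$. Choose $x$ to make this at most $\epsilon/2$. Then $\|d\|^2\le16B+8Bx$, which bounds $\|\hat q-q\|$. ∎

For a set of times $T$ and a signed measure $\nu$ on paths, write $W\nu=\sum_\omega\nu(\omega)\bigotimes_{t\in T}WQ_t(\omega)$. Define $W'\nu$ in the same way.

**Lemma 6 (Local comparison).** For all $R,\epsilon>0$ there is $K=K(R,\epsilon,W,W')$ with the following property. Let $(c_t)_{t\in T}$ be probability vectors with entries at least $\theta$, and let $\mathcal B=\{\omega:\sum_{t\in T}\|q_t(\omega)-c_t\|^2\le R\}$. Then every $\nu$ satisfies
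$$\|W\nu\|_1\le\epsilon\|\nu\|_1+2|\nu|(\mathcal B^c)+K\|W'\nu\|_1.$$

*Proof.* Normalize $\|\nu\|_1=1$. Write $\mathbb E_c$ for expectation under $\bigotimes_tc_t$. For $\omega\in\mathcal B$, let
$$\ell_\omega(y)=\sum_t\log\frac{q_t(\omega)(y_t)}{c_t(y_t)}.$$
The squared sup norms of the summands add up to at most $R/\theta^2$. The product formula for $\chi^2$ shows that $\mathbb E_ce^{2\ell_\omega}$ and $\mathbb E_ce^{-\ell_\omega}$ are both at most $e^{R/\theta}$.

*Reduction to finitely many statistics.* Let $G=\sum_{\omega\in\mathcal B}\nu(\omega)e^{\ell_\omega}$. Following Maurey's argument [20], sample $N=\lceil e^{R/\theta}/\epsilon^2\rceil$ paths independently from $|\nu|$. A variance bound shows that some sample gives
$$G'=\frac1N\sum_{i=1}^N\tau_ie^{\ell_i},\qquad\mathbb E_c|G-G'|\le\epsilon.$$
Here $\tau_i$ is the sign of $\nu$ at the $i$th path, and we set $\tau_i=0$ and $\ell_i=0$ if that path is outside $\mathcal B$. By the moment bounds and Cauchy–Schwarz, there is $M=M(R,\epsilon,\theta)$ with $\mathbb E_c[|G'|;\max_i|\ell_i|>M]\le\epsilon$.

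*A trigonometric test.* Put $\Phi(x)=N^{-1}\sum_i\tau_ie^{x_i}$. There is a real trigonometric polynomial $\psi$ with $|\psi|\le1$ on $\mathbb R^N$ and $\psi\Phi\ge|\Phi|-\epsilon$ on $[-M,M]^N$. To obtain it, clip $\Phi/\epsilon$ to $[-1,1]$, extend it from the box to a continuous periodic function with values in $[-1,1]$, and take a Fejér mean.

There are only $3^N$ possible functions $\Phi$. So the frequencies of $\psi$, and the sum of the moduli of its coefficients, are bounded in terms of $R,\epsilon,\theta$.

Let $f=\psi(\ell_1,\dots,\ell_N)$. Then $\mathbb E_c[fG']\ge\mathbb E_c|G'|-3\epsilon$, so $\mathbb E_c[fG]\ge\mathbb E_c|G|-5\epsilon$. Since $|f|\le1$,
$$\|W\nu\|_1\le5\epsilon+2|\nu|(\mathcal B^c)+\langle f,W\nu\rangle.\tag{5}$$

*Running the test through $W'$.* Each term of $f$ is a multiple of $\prod_te^{\mathrm i\phi_t(y_t)}$, with $\phi_t$ real and $\sum_t\|\phi_t\|_\infty^2$ bounded. Put $g_t=L^\top e^{\mathrm i\phi_t}$. Since $W=LW'$,
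$$\Big\langle\prod_te^{\mathrm i\phi_t},W\nu\Big\rangle=\Big\langle\prod_tg_t,W'\nu\Big\rangle.$$
Let $\Lambda$ be the largest $\ell_1$ norm of a column of $L$. The columns sum to one, so
$$|g_t(e)|^2=\sum_{y,y'}L_{ye}L_{y'e}\cos\big(\phi_t(y)-\phi_t(y')\big)\le1+2\Lambda^2\|\phi_t\|_\infty^2.$$
Thus $\prod_tg_t$ is uniformly bounded, and $|\langle f,W\nu\rangle|\le K\|W'\nu\|_1$. Substitute this in (5) and rescale $\epsilon$. ∎

**Lemma 7 (Transfer).**

(a) Let $\rho(J)$ be bounded, and let $\xi$ be a function of $\omega$ with boundedly many values. If $I(\xi;E_J)\to0$, then $I(\xi;Y_J)\to0$.

(b) For any role $z$ and time $u$, if $I_z(s_u;E_{>u})\to0$, then $I_z(s_u;Y_{>u})\to0$. The same holds with $\le u$ in place of $>u$.

*Proof.* (a) Put each $t\in J$ in a set $T$ independently with probability $\frac12$, and let $T'=J\setminus T$. Let $S=(T,E_T)$.

Set $X_t$ equal to twice the column of $L$ indexed by $E_t$ if $t\in T$, and to zero otherwise. Given $\omega$, these vectors are independent and bounded, with means $q_t(\omega)$. Lemma 5 supplies $\hat q(S)$ and $R$.

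For each value of $S$ and each value $i$ of $\xi$, apply Lemma 6 on $T'$, with centre $\hat q(S)$, to
$$\nu(\omega)=\big(\mathbf 1[\xi(\omega)=i]-\mathbb P(\xi=i)\big)\,\mathbb P(\omega,S).$$
These measures have total absolute mass at most $2$, of which at most $2\epsilon$ lies outside the corresponding balls. Summing gives
$$\operatorname{dep}(\xi;T,E_T,Y_{T'})\le6\epsilon+K\operatorname{dep}(\xi;E_J).$$
Since $\epsilon$ is arbitrary, the left side tends to zero.

Now repeat the argument with $S=(T,Y_{T'})$. Take $X_t$ to be twice the indicator vector of $Y_t$ on $T'$ and zero elsewhere, and apply Lemma 6 on $T$. This gives
$$\operatorname{dep}(\xi;Y_J)\le6\epsilon+K\operatorname{dep}(\xi;T,E_T,Y_{T'}),$$
which proves (a).

(b) Fix $C$. Let $G=(u,v]$ be shortest with $\rho^z(G)\ge C$, and take $v=k$ if there is no such interval. Then $\rho^z(G)\le C+1$, so (a) gives $I_z(s_u;Y_G)\to0$. If $v<k$, the chain rule and the Markov property give
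$$I_z(s_u;Y_{>u})\le I_z(s_u;Y_G)+I_z(s_u;s_v\mid Y_G).$$
By Lemma 4, the last term is uniformly small when $C$ is large. For the past, use an interval that ends at $u$. ∎

#### A.6.3 A long clock under one role separates under every role

**Lemma 8 (Separation).** If $G=(u,v]$ and $\rho(G)\to\infty$, then for every role $z$,
$$I_z(Y_{\le u};Y_{>v})\to0\qquad\text{and}\qquad I_z(Y_{\le u};Y_{>v}\mid Y_G)\to0.$$

*Proof.* It suffices to prove this along a further subsequence of any given subsequence. If $\rho^z(G)\to\infty$, it follows from Lemma 4 and the Markov property.

Otherwise we may assume that $\rho^z(G)$ is bounded and that $\rho^{z'}(G)\to\infty$ for some $z'$. Clock increments are at most one. So $G$ contains $r\to\infty$ disjoint intervals, each with $z'$-clock at least $r$. One of them, $(u',v']$, has $z$-clock tending to zero.

Under $z'$, Lemma 4 gives $\operatorname{dep}(E_{\le u'};E_{>v'})\to0$. The laws of $E$ under the two roles merge, so the same holds under $z$. From now on we work under $z$.

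Let $\Delta_-$ be the $\ell_1$ distance between the two conditional laws of $E_{\le u'}$ given $s_{u'}$. Define $\Delta_+$ in the same way for $E_{>v'}$ given $s_{v'}$. Because the states are binary, the Markov property gives
$$\operatorname{dep}(E_{\le u'};E_{>v'})=|\operatorname{Cov}(s_{u'},s_{v'})|\,\Delta_-\Delta_+,$$
$$\operatorname{dep}(s_{u'};E_{\le u'})=2\operatorname{Var}(s_{u'})\,\Delta_-,\qquad\operatorname{dep}(s_{v'};E_{>v'})=2\operatorname{Var}(s_{v'})\,\Delta_+.$$

Since $P_z(s_{u'}\ne s_{v'})\to0$, the covariance and the two variances differ by $o(1)$. So the product of the last two quantities tends to zero, and along a subsequence one of them does.

Lemma 7(b) and the Markov property now give $I_z(Y_{\le t};Y_{>t})\to0$, for $t=u'$ or $t=v'$. Since $u\le t\le v$, the chain rule bounds both quantities in the statement by this one. ∎

#### A.6.4 The experiment factors across every cut

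Write $H_J$ for the Hellinger transform of the experiment $Y_J$.

**Lemma 9 (Cutting).** For each $\alpha$, we have $H_{J\cup J'}(\alpha)-H_J(\alpha)H_{J'}(\alpha)\to0$, uniformly over adjacent intervals $J,J'$.

*Proof.* Restricting the sources to intervals preserves the hypothesis. So it suffices to treat $J=(0,t]$ and $J'=(t,k]$, for an arbitrary sequence of times $t$.

Fix $C$. Working outward from $t$, choose $u_2\le u_1\le t\le v_1\le v_2$ so that each of the four intervals between them is shortest with clock at least $C$. Stop at $0$ or $k$ if necessary. The interval $(u_2,v_2]$ has clock at most $4(C+|\mathcal Z|)$. Lemma 7(a) gives $I(z;Y_{(u_2,v_2]})\to0$. This remains true if $C\to\infty$ slowly enough, and we choose $C$ in that way.

Cut $Y$ at $u_2,u_1,v_1,v_2$ into five consecutive pieces $A,B,X,B',A'$. Then $I(z;BXB')\to0$. By Lemma 8,
$$I(A;XB'A'\mid B,z)\to0,\quad I(A';ABX\mid B',z)\to0,\quad I(AB;B'A'\mid z)\to0.\tag{6}$$
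If an interval was stopped early, everything beyond it is empty and the corresponding quantity is zero.

By the chain rule,
$$I(z;X\mid ABB'A')\le I(z;X\mid BB')+I(A;X\mid BB',z)+I(A';X\mid ABB',z)\to0.$$
By Pinsker's inequality, deleting $X$ changes the posterior by $o(1)$ in $L^1$. By the last limit in (6), under each role the law of $(AB,B'A')$ is within $o(1)$ of a product in total variation. Hence
$$H_{(0,k]}-H_{(0,u_1]}H_{(v_1,k]}\to0.$$

Let $X_-=Y_{(u_1,t]}$. Then
$$I(z;X_-\mid AB)\le I(z;X_-\mid B)+I(A;X_-\mid B,z)\to0,$$
so $H_{(0,t]}-H_{(0,u_1]}\to0$. By symmetry, $H_{(t,k]}-H_{(v_1,k]}\to0$. ∎

#### A.6.5 Assembly

Pass to a subsequence along which the experiment $Y$ converges to $\mathcal E$. Write $z\sim z'$ if $h^{zz'}(\mathcal E)>0$. Since $W=LW'$ and the laws of $E$ merge, the affinities of single observations $Y_t$ tend to one uniformly in $t$.

Fix a small $\epsilon>0$ and a pair $z\sim z'$. Cut time greedily into shortest intervals whose affinity for this pair is at most $1-\epsilon$, with a possible remainder. By Lemma 9, every interval eventually has affinity at least $1-2\epsilon$. The number of intervals is bounded, because $r$ complete intervals force the total affinity to be at most $(1-\epsilon)^r+o(1)$.

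Take the common refinement over all pairs $z\sim z'$. Refining can only raise affinities. Along a subsequence, the number of pieces is constant and the experiment of each piece converges. Lemma 9 then gives
$$H_{\mathcal E}=\prod_{i=1}^rH_{\mathcal E_i},\qquad h^{zz'}(\mathcal E_i)\ge1-2\epsilon\ \text{ whenever }z\sim z'.\tag{7}$$

Suppose $z\sim z'\sim z''$. The triangle inequality for $\sqrt{1-h}$ gives $h^{zz''}(\mathcal E_i)\ge1-8\epsilon>0$ for every $i$, so $z\sim z''$. Thus $\sim$ is an equivalence relation.

If the support of $\alpha$ meets two classes, then $H_{\mathcal E}(\alpha)=0$. If it lies in one class, the laws of $\mathcal E_i$ under these roles are pairwise within $2\sqrt\epsilon$ in total variation. Therefore
$$1\ge H_{\mathcal E_i}(\alpha)\ge\int\min_{z:\alpha_z>0}dP_z\ge1-2|\mathcal Z|\sqrt\epsilon.$$
In this case (7) gives
$$\sum_i\big(1-H_{\mathcal E_i}(\alpha)\big)=-\big(1+O(\sqrt\epsilon)\big)\log H_{\mathcal E}(\alpha).$$

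Fix $N$. Consider the experiment that reveals the class of $z$ and, independently for each $i$, a Poisson$(1/N)$ number of samples from $\mathcal E_i$. Its transform is
$$\mathbf 1[\operatorname{supp}\alpha\text{ lies in one class}]\,\exp\Big(-\frac1N\sum_i\big(1-H_{\mathcal E_i}(\alpha)\big)\Big).$$
As $\epsilon\to0$, this tends to $H_{\mathcal E}(\alpha)^{1/N}$. By compactness, $H_{\mathcal E}^{1/N}$ is the transform of an experiment, and $N$ independent copies of that experiment give $\mathcal E$. Hence $\mathcal E\in\mathcal I$. ∎

### A.7 Proof of Theorem 2: Zero, one and two bits

*Attainability.* Apply Lemma 3 to each ally in turn, resetting the memory between phases. Given $z$ the phases are independent, so transforms multiply. No other observer dominates ally $j$, so in the limit its phase informs nobody else.

Single mode with $\lambda\to\infty$ gives each ally any finite experiment. By density, two bits give each ally any experiment.

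Now let $\mathcal E\in\mathcal I$. Use repeated mode with $\lambda=N$ and with finite experiments approaching the $N$th root of $\mathcal E$. This attains the transform $\exp(N(H_{\mathcal E}^{1/N}-1))$, which tends to $H_{\mathcal E}$. So one bit gives each ally any member of $\mathcal I$.

The attainable set is closed. It is also convex, because the agent can select a policy by an initial role-independent public lottery. Hence one bit gives each ally any mixture.

*Converse without memory.* An injective adversary channel has zero kernel. So (3) holds for every ally and forces its limiting experiment to be trivial.

*Converse with one bit.* Fix an ally $j$ and an adversary $l$ with injective channel. Take one-bit policies along which $l$'s experiment becomes trivial. Given $z$ and the whole action sequence $a$, the law of $(s_{0:k},o_{1:k})$ is proportional to
$$\pi_0(s_0\mid z)\prod_t\mu(o_t)\,\pi_t(a_t,s_t\mid z,s_{t-1},o_t,a_{<t}).$$
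The $t$th factor involves only $(s_{t-1},o_t,s_t)$, so this law is a two-state source. The conditioning leaves the observers' channels unchanged.

We have $I(z;a)+I(z;y^l_{1:k}\mid a)\to0$. So there are sets of action sequences, with probability tending to one, on which two limits hold uniformly. The posterior $\mathbb P(z=\cdot\mid a)$ tends to $p$, and $l$'s conditional experiment becomes trivial.

Proposition 2 applies to every selection of action sequences from these sets. By compactness, the distance from $j$'s conditional experiment to $\mathcal I$ tends to zero uniformly on them. Changing the prior from $p$ to $\mathbb P(z=\cdot\mid a)$ changes the belief law by $o(1)$.

Averaging over $a$, every limiting law of $b^j$ lies in the closed convex hull of $\mathcal I$. ∎

### A.8 Proofs of the Corollaries

**Corollary 1.** The two-bit construction in A.7 used only the domination assumption. Applying it to all $m$ observers attains every profile.

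For any policy, $b^j$ has mean $p$, so $\mathbb EV_j(z,b^j)=\mathbb E\bar V_j(b^j)\le\operatorname{cav}\bar V_j(p)$. Some experiment attains this bound. Since every profile is attainable, all $m$ bounds can be approached together.

For the last claim, draw the signal profile $x=(x_1,\dots,x_m)$ at the start and store it. Treat $(z,x)$ as the role. Deliver $x_j$ to observer $j$ in repeated mode, letting $\eta\to0$ and then $\lambda\to\infty$. This uses $2M$ states. Observer $j$'s experiment about $(z,x)$ converges to the one that reveals $x_j$. Hence $b^j\to\mathbb P(z=\cdot\mid x_j)$ in probability for every $j$, and the joint laws converge. ∎

**Corollary 2.** In case 1, the one-bit converse in A.7 shows that $\mathcal E$ is a mixture of members of $\mathcal I$. That argument did not use the domination assumption. Almost every component obeys the same floor, so its log-likelihood ratios are bounded by some $M$.

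Under a fixed role, each such ratio is a sum of $N$ i.i.d. terms, for every $N$. Each term is then bounded by $M/N$, so the variance of the sum is at most $M^2/N$. The ratios are therefore constant, and the component is trivial.

In case 2, condition on the actions as in A.7 and treat $(z,s_0)$ as the role. The resulting sources have a constant state and clock zero. Lemma 7(a), with $\xi=z$, shows that observer $j$'s conditional information about $z$ tends to zero. The actions themselves are also asymptotically uninformative. ∎

**Corollary 3.** We use the XOR amplification of [14]. Fix an ally $j$ and an adversary $l$. Theorem 1, applied to these two observers and a binary role, gives a one-bit policy that $1/(4N)$-discloses a stored bit in $N^{O(1)}$ steps. Repeat it $N$ times. The ally's majority vote errs with probability at most $e^{-N/8}$. The adversary's two laws are within $\frac14$ in total variation.

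For each ally and each binary digit of $z$, split the digit into uniform XOR shares, with $N$ shares assigned to each adversary. Send each share with the scheme for its pair. The agent stores only the running parity, the current share and the fuse bit.

For any observer, the difference between its laws under the two values of the digit is a multiple of the tensor product of the differences for the shares. The total variation distance is therefore the product of the distances for the shares. For an adversary this product is at most $4^{-N}$.

Taking $N=O(\log(m|\mathcal Z|/\delta))$ and applying union bounds gives $\delta$-disclosure. The horizon is at most $m^2\lceil\log_2|\mathcal Z|\rceil N^{O(1)}$. ∎
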